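\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ent}{\mathsf{h}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Gaussian Multiple Access Channels with Strong, Nearly Parallel Interference: Sum Capacity Beyond Interference Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact sum capacity of two symmetric interfering Gaussian 2-user multiple access channels in an explicit regime where the interference is strong, the two cross gains are close but unequal, and the signal-to-noise ratio (SNR) exceeds 30~dB. It is strictly larger than any sum rate that allows the interfering messages to be decoded. It is achieved by rate splitting in which the common part is a linear combination of the two codewords of a cell. We also give a necessary condition, valid at every SNR, for nonzero interference to leave the sum capacity unchanged, and we show that it is sufficient under an explicit balance condition. Finally, at every SNR, we find the exact second-order gain over interference decoding as the two cross gains move apart from a common value strictly between the strong and very strong thresholds.
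\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, sum capacity, strong interference, very strong interference, interference alignment.
\end{IEEEkeywords}

\section{Introduction}
Strong interference is the best understood regime of the 2-user Gaussian interference channel (IC). Both receivers can decode both messages without loss \cite{Sato,HK}, and very strong interference costs no rate at all \cite{Carleial}.

In a cellular uplink, each of the two links is replaced by a multiple access channel (MAC). Chaaban, Sezgin, Bandemer and Paulraj \cite{CSBP} studied how far the IC results extend to these interfering MACs (IMAC). They showed that a receiver can decode either strong interferer when given the other, and they obtained the capacity in cases where decoding all messages meets the resulting outer bound. The MAC bound on the sum of all four rates is missing from that outer bound. As Zhu et al.\ \cite{ZSCP} point out for a one-sided model, the argument of \cite{Sato} does not give it when the two cross gains differ.

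Interference alignment is known to help in such networks. It has led to sum capacities of deterministic models \cite{BW}, to high-SNR gains \cite{GCDS}, and to constant-gap approximations for the Gaussian IMAC \cite{FW}. Lattice codes also lower the very strong interference threshold of the $K$-user IC \cite{SJVJ}. We know of no exact result for the Gaussian IMAC in which the sum capacity lies strictly between the rate of interference decoding and the outer bound of \cite{CSBP}.

We give such a result for the symmetric IMAC. Theorem~\ref{thm:main} determines the sum capacity under the explicit conditions of Definition~\ref{def:regime}, which require close cross gains and an SNR above 30~dB. No gains are excluded on arithmetic grounds. In the optimal scheme, each receiver decodes one linear combination of the interfering codewords. This combination is deliberately chosen to differ from the one formed by the channel, and the residue is treated as noise.

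Theorem~\ref{thm:vs} gives a necessary condition for achieving the interference-free sum capacity. For balanced links it is also sufficient, and so it is the exact counterpart of the very strong combined interference condition of \cite{CSBP}. Theorem~\ref{thm:snr} holds at every SNR. It shows that the missing MAC bound fails as soon as the cross gains move apart from a common value strictly between the strong and very strong thresholds, and it gives the exact leading term of the excess.

Our inner bound uses linear codes as in \cite{KM,NG}, analyzed through source coding as in \cite{YAG}. Decoding a MAC through two linear combinations comes from \cite{OEN}, and scaling the users' lattices differently comes from \cite{ZG}. Our converse uses genies with correlated noise, as in \cite{AV,SKC,MK}. Its main step is an extremal inequality that stays tight for codes made of a decodable part and a noise-like part. Theorem~\ref{thm:vs} uses the method of \cite{PW}. Theorem~\ref{thm:snr} uses sparse superposition codes \cite{JB} with a dictionary shared by all users, much as a codebook is shared in \cite{Pol}.

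\section{System Model}
The model is that of \cite{CSBP}. Transmitters 1 and 2 form cell 1, and transmitters 3 and 4 form cell 2. Each has an independent message for the receiver of its cell. The real-valued outputs are
\begin{align*}
Y_1&=V_1+U_2+Z_1, & V_1&=X_1+X_2, & U_1&=h_1X_1+h_2X_2,\\
Y_2&=V_2+U_1+Z_2, & V_2&=X_3+X_4, & U_2&=h_1X_3+h_2X_4.
\end{align*}
The noises are standard Gaussian, and the average power constraints are $P_1=P_3>0$ and $P_2=P_4>0$. Logarithms are natural, and $\C(x)=\frac12\log(1+x)$. We write $\ent$ for differential entropy and $Z,Z',Z''$ for independent standard Gaussian noises.

By Fano's inequality, and by the MAC coding theorem applied to blocks of $n$ symbols, the sum capacity is
\begin{equation}\label{eq:multi}
C_\Sigma=\sup\frac{I_1+I_2}{n},\qquad I_1=I(X_1,X_2;Y_1),\quad I_2=I(X_3,X_4;Y_2).
\end{equation}
The supremum is over $n$ and independent zero-mean $X_i\in\mathbb R^n$ with $\E|X_i|^2\le nP_i$. As usual, a lower bound may also be conditioned on a finite time-sharing variable, given which the inputs are independent, with the powers averaged over that variable.

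We assume $(h_1,h_2)\ne(0,0)$ and put
\begin{equation*}
P=P_1+P_2,\qquad Q=h_1^2P_1+h_2^2P_2,\qquad d=\frac{P_1P_2(h_1-h_2)^2}{Q},\qquad \rho=\frac{|h_1h_2|\sqrt{P_1P_2}}{Q}\le\frac12 .
\end{equation*}
Thus $P$ is the SNR and $Q$ is the interference-to-noise ratio. If a receiver decodes all four messages, the sum rate is at most $\C(P+Q)$.

Negating $X_3$, $X_4$ and $Y_2$ negates both cross gains, so we may assume $h_1P_1+h_2P_2\ge0$. Let $\psi\in[0,\pi/2]$ be the angle between the \emph{direct vector} $(\sqrt{P_1},\sqrt{P_2})$ and the \emph{cross vector} $(h_1\sqrt{P_1},h_2\sqrt{P_2})$. Then $d=P\sin^2\psi$.

\section{Main Results}
We first split the signal of a whole cell into a common part and a private part.

\begin{definition}\label{def:split}
Let $0\le\phi\le\pi/2-\psi$. Choose orthonormal vectors $\gamma,\gamma'\in\mathbb R^2$ so that, with angles measured from $\gamma$ towards $\gamma'$, the cross vector has angle $\phi$ and the direct vector has angle $\phi+\psi$. The common and private parts of cell 1 are
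\begin{equation*}
\Sigma_1=\sum_{i=1}^2\gamma_iX_i/\sqrt{P_i},\qquad \Xi_1=\sum_{i=1}^2\gamma_i'X_i/\sqrt{P_i}.
\end{equation*}
Define $\Sigma_2,\Xi_2$ in the same way from $X_3,X_4$, and write $\gamma_3=\gamma_1$, $\gamma_4=\gamma_2$.
\end{definition}

For the inputs in \eqref{eq:multi} we have $\E|\Xi_j|^2\le n$, and
\begin{gather*}
V_j=\sqrt a\,\Sigma_j+\sqrt p\,\Xi_j,\qquad U_j=\sqrt b\,\Sigma_j+\sqrt q\,\Xi_j,\\
p=P\sin^2(\phi+\psi),\qquad q=Q\sin^2\phi,\qquad a=P-p,\qquad b=Q-q .
\end{gather*}
Put $N=1+p+q$ and
\begin{align*}
F_1(\phi)&=\frac12\log\frac{(1+P+Q)(1+p+q)}{(1+q)^2}, & F_2(\phi)&=\log\Big(1+\frac{P}{1+q}\Big),\\
R_c&=\min\Big\{\frac12\C\Big(\frac{a+b}{N}\Big),\C\Big(\frac aN\Big)\Big\}, & R_p&=\C\Big(\frac{p}{1+q}\Big).
\end{align*}
Then $2(R_c+R_p)=\min\{F_1(\phi),F_2(\phi)\}$. Each of the next two lemmas is used for two of the theorems.

\begin{lemma}\label{lem:inner}
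If $b\ge a$ and $|\gamma_1\gamma_2|e^{R_c-R_p}\ge1$, then $C_\Sigma\ge\min\{F_1(\phi),F_2(\phi)\}$.
\end{lemma}
\begin{proof}
Let $X_i\sim\mathcal N(0,P_i)$ be independent, so that $\Sigma_1,\Xi_1,\Sigma_2,\Xi_2$ are independent standard Gaussians. Let $A_i$ be the integer in $[-\delta^{-2},\delta^{-2}]$ nearest to $\gamma_iX_i/(\delta\sqrt{P_i})$. Put $L_1=A_1+A_2$, $L_2=A_3+A_4$ and $c=\frac12\log(2\pi e/\delta^2)$. As $\delta\to0$, we have $H(A_i)=c+\log|\gamma_i|+o(1)$ and
\begin{align*}
H(L_1|Y_1,L_2)&\le c-\C(a/N)+o(1),\\
H(L_2|Y_1,L_1)&\le c-\C(b/N)+o(1),\\
H(L_1,L_2|Y_1)&\le 2c-\C((a+b)/N)+o(1),\\
H(A_1|Y_1,L_1,L_2)&\le c+\log|\gamma_1\gamma_2|-R_p+o(1).
\end{align*}
To obtain these bounds, add independent uniform variables on $[0,1]$ to the integers being estimated. This turns each entropy into a differential entropy, which is at most the Gaussian entropy of a linear estimation error. The error covariances converge because $\delta L_j\to\Sigma_j$ and $\delta A_1\to\gamma_1^2\Sigma_1\pm\gamma_1\gamma_2\Xi_1$ in mean square.

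Fix $\zeta>0$, and fix $\delta$ so that all the $o(1)$ terms are smaller than $\zeta$ in absolute value. Let
\begin{equation*}
r_0=c-R_c+\zeta,\qquad r_1=c+\log|\gamma_1\gamma_2|-R_p+2\zeta .
\end{equation*}
By hypothesis $r_1>r_0$. Take $n$ i.i.d.\ copies of the inputs and a prime field $\mathbb F$ with $|\mathbb F|>4\delta^{-2}$. For $j=1,2$, draw independent uniform matrices $\mathbf H_j$ and $\mathbf H_j'$ over $\mathbb F$, with $n$ columns and with $\lceil nr_0/\log|\mathbb F|\rceil$ and $\lceil n(r_1-r_0)/\log|\mathbb F|\rceil$ rows. The time-sharing variable $T$ consists of these matrices and the syndromes
\begin{equation*}
\mathbf H_1A_1^n,\quad \mathbf H_1'A_1^n,\quad \mathbf H_1A_2^n,\qquad \mathbf H_2A_3^n,\quad \mathbf H_2'A_3^n,\quad \mathbf H_2A_4^n .
\end{equation*}
Each syndrome involves one user, so the inputs are independent given $T$.

By linearity, $T$ determines $\mathbf H_1L_1^n$ and $\mathbf H_2L_2^n$. A candidate for $(L_1^n,L_2^n)$ with one or two wrong components has these syndromes with probability at most $e^{-nr_0}$ or $e^{-2nr_0}$, respectively. By the first three entropy bounds and the Slepian--Wolf union bound, $(L_1^n,L_2^n)$ can be recovered from $(Y_1^n,T)$ with vanishing error probability. A wrong candidate for $A_1^n$ has both of its syndromes with probability at most $e^{-nr_1}$. By the fourth bound, $A_1^n$ can be recovered too, and hence so can $A_2^n$. Fano's inequality gives
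\begin{equation*}
\tfrac1nI(X_1^n,X_2^n;Y_1^n|T)\ge H(A_1)+H(A_2)-r_0-r_1-o(1)\ge R_c+R_p-5\zeta-o(1).
\end{equation*}
The same holds in cell 2, and $\zeta$ is arbitrary.
\end{proof}

The second lemma uses noise correlation in the manner of wiretap converses \cite{KW}. For inputs as in \eqref{eq:multi}, let $\mathcal I(t)=\frac1nI(U_2;\sqrt t\,U_2+Z)$. This function is nondecreasing and concave \cite{GSV}.

\begin{lemma}\label{lem:outer}
For $t>(P-d)/Q$, we have $\displaystyle\frac{I_2}{n}\le\mathcal I(t)+\C\Big(\frac{d}{1-(P-d)/(tQ)}\Big)$.
\end{lemma}
\begin{proof}
Let $c=(h_1P_1+h_2P_2)/Q$. Then $c^2=(P-d)/Q$ and $\E|V_2-cU_2|^2\le nd$. We have $I_2\le I(X_3,X_4;V_2+Z)$, and we may write
\begin{equation*}
V_2+Z=\frac{c}{\sqrt t}\big(\sqrt t\,U_2+Z'\big)+\big(V_2-cU_2+\sqrt{1-c^2/t}\,Z''\big).
\end{equation*}
The two brackets are independent given the inputs. The information in the pair is therefore at most the sum of the information in each.
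\end{proof}

\subsection{Sum capacity with strong, nearly parallel interference}

\begin{definition}\label{def:regime}
The IMAC has strong, nearly parallel interference if $h_1\ne h_2$, $Q\ge P$, and
\begin{align}
Q(1+d)&\ge1200\,P,\label{eq:A}\\
(1+P+Q)(1+d)&<(1+P)^2,\label{eq:B}\\
2(1+d)^3&\le\rho^4(1+P+Q).\label{eq:C}
\end{align}
\end{definition}

Condition \eqref{eq:B} excludes very strong interference, which is treated in the next subsection. Condition \eqref{eq:C} limits the angle $\psi$.

\begin{theorem}\label{thm:main}
Under the conditions of Definition~\ref{def:regime},
\begin{equation}\label{eq:main}
C_\Sigma=C^*\triangleq\max_{0\le\phi\le\pi/2-\psi}\min\{F_1(\phi),F_2(\phi)\},
\end{equation}
and $C^*>\C(P+Q)+\C(d)$. The bound $C_\Sigma\le C^*$ holds without \eqref{eq:C}.
\end{theorem}

The converse needs a lemma on entropies. Fix $0<\beta<1$ and let $\Pi=\operatorname{diag}(0,\beta^2)$. Let $\bX$ be a zero-mean random $2\times n$ matrix such that $K=\frac1n\E\bX\bX^{\top}$ is finite and $K_{22}\le\beta^2$. Let $\mathcal M$ be the convex set of $2\times2$ matrices $M\succeq0$ with $\beta^2M_{22}<1$.

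For an $r\times2$ matrix $G$ with $M=G^\top G\in\mathcal M$, a \emph{$G$-observation} of $\bX$ is $W_G=G\bX+\mathbf N_G$, where $\mathbf N_G$ is independent of $\bX$ and has i.i.d.\ $\mathcal N(0,\mathrm{Id}-G\Pi G^\top)$ columns. The noise is chosen so that $W_G$ would be standard Gaussian if the columns of $\bX$ were i.i.d.\ $\mathcal N(0,\Pi)$. Define
\begin{equation*}
\Phi(M)=\tfrac2n\ent(W_G)-r\log2\pi e .
\end{equation*}
This depends only on $M$, since rotating the rows of $G$ or adding zero rows does not change it. It is continuous on $\mathcal M$, since the noise is nondegenerate and $K$ is finite.

\begin{lemma}\label{lem:phi}
At positive definite $M\in\mathcal M$, the function $\Phi$ has a symmetric gradient $\cE(M)$, and the following hold.
\begin{itemize}
\item[(a)] If $0\prec M\preceq M'\in\mathcal M$, then $\cE(M)\succeq\cE(M')$.
\item[(b)] $\cE_{11}(M)\ge0\ge\cE_{22}(M)$. Hence $\Phi(M')\le\Phi(M)$ for all $M,M'\in\mathcal M$, singular or not, with $M'_{11}\le M_{11}$, $M'_{12}=M_{12}$ and $M'_{22}\ge M_{22}$.
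\item[(c)] Let $M\succ0$, and let $(W,B)$ be an observation whose matrix consists of $M^{1/2}$ and one more row $g^\top$. Then $\frac1n\E|B-\E[B|W]|^2=1+g^\top\cE(M)g$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be an $M^{1/2}$-observation, and put $\widetilde W=M^{-1/2}W=\bX+\mathbf N$. The columns of $\mathbf N$ have covariance $\Omega=M^{-1}-\Pi$. Let $\Gamma$ be the gradient of the log-density of $\widetilde W$, evaluated at $\widetilde W$, and let $J=\frac1n\E\Gamma\Gamma^\top$. Since $\Phi(M)=\frac2n\ent(\widetilde W)+\log\det M-2\log2\pi e$, de Bruijn's identity $\nabla_\Omega\frac2n\ent(\widetilde W)=J$ \cite{PV} gives
\begin{equation*}
\cE(M)=M^{-1}-M^{-1}JM^{-1}.
\end{equation*}
Put $\mathbf m=\widetilde W+M^{-1}\Gamma$. Using $\frac1n\E\widetilde W\Gamma^\top=-\mathrm{Id}$ and $\E[\mathbf N|W]=-\Omega\Gamma$, we obtain
\begin{equation}\label{eq:mart}
\cE(M)=K-\Pi-\tfrac1n\E\,\mathbf m\mathbf m^\top,\qquad \mathbf m=\E[\bX|W]+\Pi\Gamma .
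\end{equation}

(a) Let primes refer to $M'$. Realize $\widetilde W$ as $\widetilde W'$ plus independent Gaussian noise of covariance $M^{-1}-(M')^{-1}$. Then $\E[\Gamma'|W]=\Gamma$ and $\E[\widetilde W'|W]=\widetilde W+(M^{-1}-(M')^{-1})\Gamma$. Thus $\E[\mathbf m'|W]=\mathbf m$, and Jensen's inequality in \eqref{eq:mart} gives the claim.

(b) The first row of $\Pi$ is zero, so $\cE_{11}$ is the minimum mean square error (MMSE) per symbol of the first row of $\bX$. Also $\cE_{22}\le K_{22}-\beta^2\le0$. For the last claim, add a small multiple of the identity to both matrices, integrate along the segment between them, and use continuity.

(c) The noise in $B$ has cross-covariance $-g^\top\Pi$ with $\mathbf N$, so its conditional mean given $W$ is $g^\top\Pi\Gamma$. Hence $\E[B|W]=g^\top\mathbf m$. Since $\frac1n\E|B|^2=1+g^\top(K-\Pi)g$, the claim follows from \eqref{eq:mart}.
\end{proof}

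\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The maximizer.} From $h_1\ne h_2$ and \eqref{eq:B} we get $0<d<P$ and $F_1(0)<F_2(0)$. Differentiation gives
\begin{equation*}
F_1'=\frac{\sqrt{ap}+\sqrt{bq}}{N}-\frac{2\sqrt{bq}}{1+q},\qquad F_2'=-\frac{2P\sqrt{bq}}{(1+q)(1+P+q)} .
\end{equation*}
Thus $F_1'(0)>0$, and both derivatives are negative at the right endpoint, where $a=0$. So every maximizer in \eqref{eq:main} is interior, and $C^*>F_1(0)=\C(P+Q)+\C(d)$.

Fix a maximizer $\phi$ for the rest of the proof. Since $F_2'<0$ there, we have $C^*=F_1\le F_2$ and $F_1'\ge0$, with $F_1'=0$ if $F_1<F_2$. Hence $\omega=-2F_1'/F_2'\ge0$ satisfies
\begin{equation}\label{eq:slack}
2F_1+\omega F_2=(2+\omega)C^* .
\end{equation}
Define
\begin{equation*}
\lambda=\frac{1+q}{N},\qquad \mu=\frac{1+q}{1+P+q},\qquad \epsilon=\frac{\lambda a}{b},\qquad k=\lambda\sqrt{\frac{ap}{bq}},\qquad \kappa=k-1 .
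\end{equation*}
In these terms, the definition of $\omega$ reads
\begin{equation}\label{eq:kkt}
\kappa=(1-\lambda)+\omega(1-\mu)\ge0 .
\end{equation}
From $F_1(\phi)\ge F_1(0)$ we get $\lambda\le1/(1+d)$. Also $a/b\le P/Q$, so $\epsilon\le P/(Q(1+d))$. From $k\ge1$ we get $q\le\epsilon\lambda p\le\epsilon(1+q)$. Finally, \eqref{eq:A} and \eqref{eq:B} give $1200P\le Q(1+d)<P(1+P)$. Therefore
\begin{equation}\label{eq:small}
\epsilon\le\frac1{1200},\qquad q\le\frac1{1199},\qquad P>1199,\qquad \omega\le\frac{\kappa}{1-\mu}\le1.01\,\kappa .
\end{equation}

\emph{Step 2: Achievability.} We check the hypotheses of Lemma~\ref{lem:inner}. Since $Q\ge P$, we have $b\ge a$ and $\sqrt p\le\sqrt d+\sqrt q$. Hence
\begin{equation*}
1/\lambda\le1+p\le(1+d)(1+\sqrt q+q)\le1.03(1+d).
\end{equation*}
At $\phi=0$ we would have $|\gamma_1\gamma_2|=\rho$, and rotating $\gamma$ by $\phi$ changes $\gamma_1\gamma_2$ by at most $\sin\phi=\sqrt{q/Q}$. Condition \eqref{eq:C} gives $3\rho^4Q\ge2$, so $\rho^2Q\ge1$. It follows that $|\gamma_1\gamma_2|\ge(1-\sqrt q)\rho\ge0.97\rho$. Using \eqref{eq:C} again,
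\begin{equation*}
|\gamma_1\gamma_2|e^{R_c-R_p}=|\gamma_1\gamma_2|\lambda e^{C^*/2}\ge\frac{0.97\rho\,[(1+P+Q)(1+d)]^{1/4}}{1.03(1+d)}\ge\frac{0.97\cdot2^{1/4}}{1.03}>1 .
\end{equation*}

\emph{Step 3: Three upper bounds.} Take any inputs in \eqref{eq:multi}. Let $\beta^2=q/(1+q)$, and let $\bX_j$ have the rows $\sqrt{b/(1+q)}\,\Sigma_j$ and $\beta\,\Xi_j$. Lemma~\ref{lem:phi} applies to $\bX_j$, and we write $\Phi_j,\cE_j$ for its functions. Put
\begin{equation*}
s=(1,1)^\top,\qquad y=\Big(2\sqrt\epsilon,\ \frac{k}{2\sqrt\epsilon}\Big)^{\!\top},\qquad \tau=1+\frac\lambda3\le\frac43 .
\end{equation*}
Substitution gives $y^\top\bX_1=2\sqrt{a/N}\,\Sigma_1+\frac12\sqrt{p/N}\,\Xi_1$. Since $p/N=1-\lambda$, we have $\beta^2y_2^2=(1-\lambda)/4$, so $yy^\top\in\mathcal M$.

The signal $S=(U_2+Z_1)/\sqrt{1+q}$ is an $s^\top$-observation of $\bX_2$. Bounding $\ent(Y_1)$ by its Gaussian value gives the first bound,
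\begin{equation}\label{eq:b1}
\tfrac2nI_1\le\log\frac{1+P+Q}{1+q}-\Phi_2(ss^\top).
\end{equation}

Now let $M\succ0$ with $M+\tau ss^\top\in\mathcal M$. Extend $S$ to an observation $(S,S',W)$ of $\bX_2$ with the row blocks $s^\top$, $\sqrt{\lambda/3}\,s^\top$ and $M^{1/2}$. Its noise is correlated with $Z_1$ and independent of all inputs. Since $W$ is independent of cell 1,
\begin{equation*}
I_1\le\ent\big(V_1/\sqrt{1+q}+S\,\big|\,W\big)-\ent(S|W).
\end{equation*}
By Lemma~\ref{lem:phi}(c), the first signal has MMSE per symbol at most $1/\mu+s^\top\cE_2(M)s$ given $W$. The Gaussian entropy bound and $\log(1+x)\le x$ give the second bound,
\begin{equation}\label{eq:b2}
\tfrac2nI_1\le F_2+\mu\,s^\top\cE_2(M)s-\Phi_2(M+ss^\top)+\Phi_2(M).
\end{equation}

For the third bound, give receiver 1 both $W$ and $Y'=S'-\sqrt{3a/N}\,\Sigma_1$. Rotate the pair $(Y_1/\sqrt N,Y')$ into
\begin{align*}
A&=\tfrac12Y_1/\sqrt N-\tfrac{\sqrt3}2Y'=y^\top\bX_1+\big(\tfrac{\sqrt\lambda}2S-\tfrac{\sqrt3}2S'\big),\\
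B&=\tfrac{\sqrt3}2Y_1/\sqrt N+\tfrac12Y'=\tfrac12\sqrt{3(1-\lambda)}\,\Xi_1+\big(\tfrac{\sqrt{3\lambda}}2S+\tfrac12S'\big).
\end{align*}
In the first bracket $\bX_2$ cancels, leaving Gaussian noise of variance $(\lambda+3)/4=1-\beta^2y_2^2$. So $A$ is a $y^\top$-observation of $\bX_1$. The second bracket has signal part $\sqrt{4\lambda/3}\,s^\top\bX_2$. After division by $\sqrt{(3\lambda+1)/4}$, it forms an observation of $\bX_2$ together with $W$. By Lemma~\ref{lem:phi}(c) and the independence of the cells,
\begin{equation*}
\tfrac1n\E|B-\E[B|W]|^2\le\tfrac{3(1-\lambda)}4+\tfrac{3\lambda+1}4+\tfrac{4\lambda}3s^\top\cE_2(M)s=1+\tfrac{4\lambda}3s^\top\cE_2(M)s .
\end{equation*}
Now $I_1\le\ent(A)+\ent(W)+\ent(B|W)-\ent(\sqrt\lambda\,S,S',W)$, which yields
\begin{equation}\label{eq:b3}
\tfrac2nI_1\le-\log\lambda+\Phi_1(yy^\top)+\tfrac{4\lambda}3s^\top\cE_2(M)s-\Phi_2(M+\tau ss^\top)+\Phi_2(M).
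\end{equation}

We use these bounds with the matrices
\begin{equation*}
M_t=\begin{pmatrix}1&1\\1&10k^2+\frac{10}9\kappa^2\end{pmatrix}+t\,ss^\top,\qquad 0\le t\le t_*=\kappa+\tfrac{10}3 .
\end{equation*}
They are positive definite. By \eqref{eq:small}, $y_2^2\ge300k^2$. Every matrix at which $\Phi_j$ is evaluated below has $(2,2)$ entry at most $y_2^2$, and so lies in $\mathcal M$. Let
\begin{equation*}
f_j(t)=s^\top\cE_j(M_t)s=\tfrac{\mathrm d}{\mathrm dt}\Phi_j(M_t),
\end{equation*}
which is nonincreasing by Lemma~\ref{lem:phi}(a). Add \eqref{eq:b1}, \eqref{eq:b3} and $\omega$ times \eqref{eq:b2}, with $M=M_t$, and average over $t\in[0,k+1]$. Note that $k+1+\tau\le t_*$. Add the same inequality for $I_2$. By \eqref{eq:slack}, the result is
\begin{equation*}
2(2+\omega)\Big(\frac{I_1+I_2}{n}-C^*\Big)\le\Delta_1+\Delta_2,\qquad \Delta_j=\Phi_j(yy^\top)-\Phi_j(ss^\top)+\Lambda_j,
\end{equation*}
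where
\begin{equation*}
\Lambda_j=\frac1{k+1}\int_0^{k+1}\Big[\Big(\frac{4\lambda}3+\omega\mu\Big)f_j(t)-\int_t^{t+\tau}f_j-\omega\int_t^{t+1}f_j\Big]\mathrm dt .
\end{equation*}
Each $\Delta_j$ involves a single cell. It remains to prove that $\Delta_j\le0$.

\emph{Step 4: The extremal inequality.} Drop the index $j$. Let $\bar f$ be the mean of $f$ on $[0,k+1]$, and put
\begin{equation*}
D=f(0)-f(t_*),\qquad u=\cE_{11}(M_0)\ge0,\qquad w=-\cE_{22}(M_{t_*})\ge0 .
\end{equation*}
For $0\le x\le\tau$ we have $\int_0^{k+1}(f(t)-f(t+x))\,\mathrm dt\le xD$. By \eqref{eq:kkt}, $\tau+\omega-4\lambda/3-\omega\mu=\kappa$. With \eqref{eq:small}, these facts give
\begin{equation}\label{eq:Lambda}
\Lambda\le-\kappa\bar f+\frac{\tau^2+\omega}{2(\kappa+2)}D\le-\kappa\bar f+0.51D .
\end{equation}
For $t\le t_*$, the matrix $\cE(M_0)-\cE(M_t)$ is positive semidefinite, with diagonal entries at most $u$ and $w$. Since also $f(t)\ge2\cE_{12}(M_t)-w$, we obtain
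\begin{equation}\label{eq:osc}
D\le(\sqrt u+\sqrt w)^2,\qquad \bar f\ge2\cE_{12}(M_0)-2\sqrt{uw}-w .
\end{equation}
By Lemma~\ref{lem:phi}(b), $\Phi(M_0)\le\Phi(ss^\top)$. We pass from $M_0$ to $yy^\top$ along one of two paths.

\emph{Case 1: $\sqrt u\ge6k\sqrt w$.} Let $g=(\sqrt{0.9},-\kappa/\sqrt{0.9})^\top$. Then
\begin{equation*}
M_0-gg^\top=\begin{pmatrix}0.1&k\\k&10k^2\end{pmatrix}\succeq0,\qquad yy^\top=\begin{pmatrix}4\epsilon&k\\k&y_2^2\end{pmatrix}.
\end{equation*}
Parts (b) and (a) of Lemma~\ref{lem:phi} give
\begin{equation*}
\Phi(yy^\top)\le\Phi(M_0-gg^\top)\le\Phi(M_0)-g^\top\cE(M_0)g\le\Phi(ss^\top)-0.9u+2\kappa\cE_{12}(M_0)+\tfrac{10}9\kappa^2w .
\end{equation*}
When we add \eqref{eq:Lambda} and use \eqref{eq:osc}, the terms in $\cE_{12}(M_0)$ cancel. This leaves
\begin{equation*}
\Delta\le-0.39u+2k\sqrt{uw}+\tfrac{10}9k^2w\le\big(-0.39+\tfrac13+\tfrac{10}{324}\big)u\le0 .
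\end{equation*}

\emph{Case 2: $\sqrt u\le6k\sqrt w$.} Let $M'=M_\kappa+\operatorname{diag}(4,20)$. Then $M'_{12}=k$ and $M'_{22}\le32k^2$. Also $M'\succeq M_{t_*}$, because $\operatorname{diag}(4,20)\succeq\frac{10}3ss^\top$. By Lemma~\ref{lem:phi},
\begin{equation*}
\Phi(M')\le\Phi(M_\kappa)+4u\le\Phi(ss^\top)+\int_0^\kappa f+4u .
\end{equation*}
Raise the $(2,2)$ entry of $M'$ to $y_2^2$. Along the way $\cE_{22}\le-w$, so $\Phi$ drops by at least $268k^2w$. Then lower the $(1,1)$ entry to $4\epsilon$, which leads to $yy^\top$ and does not increase $\Phi$. Moreover,
\begin{equation*}
\int_0^\kappa f-\kappa\bar f=\frac{1}{\kappa+2}\Big(2\int_0^\kappa f-\kappa\int_\kappa^{\kappa+2}f\Big)\le2D .
\end{equation*}
By \eqref{eq:osc}, $D\le49k^2w$. With \eqref{eq:Lambda}, we conclude that
\begin{equation*}
\Delta\le4u+2.51D-268k^2w\le(144+123-268)k^2w\le0 .\qedhere
\end{equation*}
\end{proof}

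As an example, $P_1=P_2=5000$ and $(h_1,h_2)=(11,10)$ satisfy Definition~\ref{def:regime}. Decoding all messages gives at most $10.04$ bits per channel use, and the outer bound of \cite[Lemma~1]{CSBP} is $12.73$ bits. The sum capacity is $12.33$ bits.

A condition like \eqref{eq:C} is unavoidable. For $h_1^2,h_2^2\ge1$, adding the four 3-user bounds of \cite[Lemma~1]{CSBP} gives $3C_\Sigma\le2\C(P+h_1^2P_1)+2\C(P+h_2^2P_2)$. So $C_\Sigma\ge\C(P+Q)+\C(d)$ requires
\begin{equation*}
(1+d)^3\le\frac{(1+P+h_1^2P_1)^2(1+P+h_2^2P_2)^2}{(1+P+Q)^3}.
\end{equation*}
When both $h_i^2P_i$ are much larger than $1+P$, the right side is close to $\rho^4(1+P+Q)$. In that range, \eqref{eq:C} is necessary up to a factor of about 2.

\subsection{The threshold for very strong combined interference}
In \cite{CSBP}, the combined interference is called very strong if $1+P+Q\ge(1+P)^2$. For balanced links, the exact threshold has an extra factor $1+d$.

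\begin{theorem}\label{thm:vs}
Let $(h_1,h_2)\neq(0,0)$. If $C_\Sigma=\log(1+P)$, then
\begin{equation}\label{eq:vs}
(1+P+Q)(1+d)\ge(1+P)^2 .
\end{equation}
Conversely, if the links are balanced in the sense that $1+d\le\rho\sqrt{1+P}$, then \eqref{eq:vs} implies $C_\Sigma=\log(1+P)$.
\end{theorem}

We use two known facts about the quadratic Wasserstein distance $\mathsf W_2$ on $\mathbb R^n$. Talagrand's inequality \cite{Tal} states that $\mathsf W_2^2(X,\sigma Z)\le2\sigma^2D_{\mathrm{KL}}(X\|\sigma Z)$. By \cite[Propositions~1 and~2]{PW}, if $\E|X|^2,\E|X'|^2\le cn$, then
\begin{equation}\label{eq:pw}
|\ent(X+Z)-\ent(X'+Z)|\le c'\sqrt n\,\mathsf W_2(X+Z,X'+Z),
\end{equation}
where $c'$ depends only on $c$.

\begin{proof}
We always have $I_j\le n\C(P)$. So if $C_\Sigma=\log(1+P)$, there is a sequence of inputs along which $I_1/n$ and $I_2/n$ both tend to $\C(P)$. Since
\begin{equation*}
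I_1\le I(V_1;V_1+Z)\le n\C(P)-D_{\mathrm{KL}}\big(V_1+Z\,\|\,\sqrt{1+P}\,Z\big),
\end{equation*}
Talagrand's inequality gives $\mathsf W_2(V_1+Z,\sqrt{1+P}\,Z)/\sqrt n\to0$. Adding the independent vector $U_2$ to both arguments does not increase the distance. By \eqref{eq:pw},
\begin{equation*}
\frac{I_1}n=\frac{\ent(U_2+\sqrt{1+P}\,Z)-\ent(U_2+Z)}{n}+o(1)=\C(P)+\mathcal I\Big(\frac1{1+P}\Big)-\mathcal I(1)+o(1).
\end{equation*}
Hence $\mathcal I(1)-\mathcal I(1/(1+P))\to0$. By concavity, for each fixed $t\ge1$,
\begin{equation*}
\mathcal I(t)\le\mathcal I\big(1/(1+P)\big)+o(1)\le\C\big(Q/(1+P)\big)+o(1).
\end{equation*}
Apply Lemma~\ref{lem:outer}, pass to the limit along the sequence, and let $t\to\infty$. We obtain $\C(P)\le\C(Q/(1+P))+\C(d)$, which is \eqref{eq:vs}.

For the second statement, take $\phi=0$, so that $p=d$, $q=0$ and $|\gamma_1\gamma_2|=\rho$. Condition \eqref{eq:vs} says that $F_1(0)\ge F_2(0)$, or equivalently that $\C((a+b)/N)\ge2\C(a/N)$. Thus $b\ge a$ and $R_c=\C(a/N)$, so $e^{R_c-R_p}=\sqrt{1+P}/(1+d)$. Lemma~\ref{lem:inner} gives $C_\Sigma\ge F_2(0)=\log(1+P)$.
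\end{proof}

The balance condition depends on the cross gains only through their ratio. It holds, for example, when $P_1=P_2=10$ and $h_1=1.6h_2$. The exact threshold is then $Q\approx198.3$, while decoding the interfering messages needs $Q\ge420$.

Some restriction on the ratio is needed, both here and in \cite[Theorem~3]{CSBP}, where none is stated. Indeed, for $h_1=1$, \cite[Lemma~1]{CSBP} gives $C_\Sigma\le\C(P+P_1)+\C(P_2)<\log(1+P)$, however large $h_2$ is.

\subsection{Sum capacity near equal cross gains at every SNR}
Lemma~\ref{lem:inner} requires $R_c\ge\log2$, so it does not apply at low SNR. A different code achieves $F_1$ to second order in $h_1-h_2$ at any SNR.

\begin{theorem}\label{thm:snr}
Fix $P_1,P_2>0$ and $h_0$ with $1<h_0^2<1+P$. As $(h_1,h_2)\to(h_0,h_0)$ with $h_1\ne h_2$,
\begin{equation*}
C_\Sigma=\C(P+Q)+(1+o(1))\,\frac{P_1P_2(h_1-h_2)^2}{2(Q-P)} .
\end{equation*}
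\end{theorem}

We use the following theorem on random linear estimation \cite[Theorem~3]{BM}; see also \cite{BKMMZ}. Let $\theta^m$ consist of i.i.d.\ copies of a finitely valued variable $\theta$. Let $\mathbf A$ be an $n\times m$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries, and let $n/m\to\alpha>0$. Then
\begin{equation}\label{eq:rs}
\lim_{n\to\infty}\tfrac1nI(\theta^m;\mathbf A\theta^m+Z|\mathbf A)=\min_{0<\sigma\le1}\{\iota(\sigma)+\chi(\sigma)\},
\end{equation}
where $\iota(\sigma)=\frac1\alpha I(\theta;\sqrt{\alpha\sigma}\,\theta+Z)$ and $\chi(\sigma)=\frac12(\sigma-1-\log\sigma)$. We also use the elementary inequality
\begin{equation}\label{eq:leg}
\sigma x/2+\chi(\sigma)\ge\C(x),\qquad\text{with equality only at }\sigma=1/(1+x).
\end{equation}

\begin{proof}
We have $I_1/n\le\C(P+Q)-\mathcal I(1)$. Adding Lemma~\ref{lem:outer} with $t=1$ gives $C_\Sigma\le\C(P+Q)+dQ/(2(Q-P))$, which is the upper bound.

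For the lower bound, note that $h_0>1$ by our sign convention, and that $\psi$ has the order of $|h_1-h_2|$. Take $\phi=\psi P/(Q-P)$. Then $p,q=O(\psi^2)$ and
\begin{equation*}
F_1(\phi)=\C(P+Q)+\frac{p-q}2+O(\psi^4)=\C(P+Q)+\frac{dQ}{2(Q-P)}+O(\psi^4).
\end{equation*}
It therefore suffices to prove $C_\Sigma\ge F_1(\phi)-o(\psi^2)$.

\emph{Step 1: The inputs.} Let $\ell=1/\psi$ and $\nu=e^{-\ell}$, so that $\nu^c=o(\psi^2)$ for every $c>0$. Let $B_1,\dots,B_4$ be independent Bernoulli variables with means $\gamma_i^2\nu$. Put
\begin{equation*}
R=\tfrac12\big(\C(P+Q)-\C(p+q)\big),\qquad \alpha=H(B_1+B_2)/R=(1+o(1))\,\nu\ell/R .
\end{equation*}
All four users share the dictionary $\mathbf A$, and user $i$ sends
\begin{equation*}
X_i=\frac{\sqrt{P_i}}{\gamma_i\sqrt\nu}\,\mathbf A(B_i^m-\E B_i^m).
\end{equation*}
Up to a known shift, $Y_1=\mathbf A\theta^m+Z_1$, where
\begin{equation*}
\theta=\nu^{-1/2}\sum_{i=1}^4g_iB_i,\qquad g_i=\sqrt{P_i}/\gamma_i,\quad g_{i+2}=h_ig_i\quad(i=1,2).
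\end{equation*}
Keep the channel fixed and let $n\to\infty$. Given $\mathbf A$, the energy of $X_i$ is $P_i(1-\gamma_i^2\nu)\|\mathbf A\|_F^2$, and $\|\mathbf A\|_F^2/n\to1$. So the power constraints hold with probability tending to one. The information per symbol is bounded uniformly in $\mathbf A$. Hence some sequence of fixed dictionaries meets the power constraints and attains at least the limit in \eqref{eq:rs}.

Now $I_1=I(\theta^m;Y_1)-I(U_2;U_2+Z_1)$. Since $\Sigma_2$ is a function of $B_3^m+B_4^m$,
\begin{equation*}
I(U_2;U_2+Z_1)\le H(\Sigma_2)+n\C(q)\le m\alpha R+n\C(q).
\end{equation*}
By symmetry $I_2=I_1$, so $C_\Sigma\ge2\min(\iota+\chi)-2R-2\C(q)$. It remains to show that, as $\psi\to0$,
\begin{equation}\label{eq:goal}
\min_{0<\sigma\le1}\{\iota(\sigma)+\chi(\sigma)\}\ge\C(P+Q)-o(\psi^2).
\end{equation}

\emph{Step 2: Two scalar estimates.} Put $Q_0=h_0^2P$ and $R_0=\frac12\C(P+Q_0)$. As $\psi\to0$, we have $g_1,g_2\to\sqrt P$, $g_3,g_4\to\sqrt{Q_0}$ and $R\to R_0$. The hypothesis $h_0^2<1+P$ means that $1+P+Q_0<(1+P)^2$. It gives $R_0<\C(P)<P/2$ and
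\begin{equation*}
\frac{Q_0}{1+P+Q_0}<\log\frac{1+P+Q_0}{1+P}<2R_0 .
\end{equation*}
We can therefore fix $\sigma_0$ and $\sigma_1$ with
\begin{equation*}
\frac1{1+P+Q_0}<\sigma_0<\frac{2R_0}{Q_0}<\frac{2R_0}{P}<\sigma_1<1 .
\end{equation*}
Let $Y=\sqrt{\alpha\sigma}\,\theta+Z$. On the event $\mathcal A_i$ that only $B_i$ is nonzero, $Y$ has mean $(1+o(1))g_i\sqrt{\sigma\ell/R}$. Below, $c$ denotes positive constants that do not depend on $\psi$ or $\sigma$.

First, for each fixed $\zeta\in(0,1)$ and uniformly in $\sigma\le1$,
\begin{equation}\label{eq:est1}
\iota(\sigma)\ge\sum_{i=1}^4\gamma_i^2\min\{\sigma g_i^2/2,\ (1-\zeta)R\}-O(\nu^c).
\end{equation}
To see this, suppose that $\sigma g_i^2/2\le(1-\zeta)R$. Given $\mathcal A_i$, we then have $Y^2\le(2-\zeta)\ell$ except with probability $O(\nu^c)$. For such $Y$, the likelihood ratio of any value of $\theta$ against $0$ is at most $e^{Y^2/2}\le\nu^{-1+\zeta/2}$. Since $\E|\theta|=O(\nu^{1/2})$ and $\Pr(\theta=0)\to1$, it follows that $|\E[\theta|Y]|=O(\nu^{\zeta/2-1/2})$, whereas $\theta=g_i\nu^{-1/2}$. Thus $\mathcal A_i$ contributes at least $\gamma_i^2g_i^2-O(\nu^c)$ to the MMSE of $\theta$. The events $\mathcal A_i$ are disjoint, and $\iota'(\sigma)$ is half the MMSE \cite{GSV}. Integration gives \eqref{eq:est1}.

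Second, uniformly in $\sigma\in[\sigma_1,1]$,
\begin{equation}\label{eq:est2}
\iota(\sigma)\ge2R+\sigma(p+q)/2-o(\psi^2).
\end{equation}
To see this, let $L=(B_1+B_2,B_3+B_4)$, so that $H(L)=2\alpha R$. Estimate $L$ as $(0,0)$, $(1,0)$ or $(0,1)$ by comparing $Y/\sqrt\ell$ with two thresholds. The first is a constant strictly between $\sqrt2$ and $\sqrt{\sigma_1P/R_0}$. The second is the midpoint of $\sqrt{\sigma P/R_0}$ and $\sqrt{\sigma Q_0/R_0}$. All other values of $L$ have total probability $O(\nu^2)$, so Gaussian tail bounds give an error probability $O(\nu^{1+c})$. By Fano's inequality, $I(L;Y)/\alpha\ge2R-O(\nu^c)$.

The event $L=(1,0)$ has probability $(1+o(1))\nu$. Given this event, the signal in $Y$ takes two values at distance $O(\psi\sqrt\ell)=o(1)$. Its variance is $(1+o(1))\sigma\alpha p/\nu$, because $\gamma_1^2\gamma_2^2(g_1-g_2)^2=p$. The conditional information is therefore $1+o(1)$ times half this variance. The same holds for $L=(0,1)$, with $q$ in place of $p$. The chain rule gives \eqref{eq:est2}.

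\emph{Step 3: The minimum.} For $\sigma\ge\sigma_1$, \eqref{eq:est2} and \eqref{eq:leg} give
\begin{equation*}
\iota+\chi\ge2R+\C(p+q)-o(\psi^2)=\C(P+Q)-o(\psi^2).
\end{equation*}
For $\sigma\le\sigma_0$ and small $\zeta$ and $\psi$, the sum in \eqref{eq:est1} equals $\sigma(P+Q)/2$. So \eqref{eq:leg} gives the same bound.

For $\sigma\in[\sigma_0,\sigma_1]$, the lower bound on $\iota+\chi$ from \eqref{eq:est1} converges uniformly, as $\psi\to0$ and then $\zeta\to0$, to
\begin{equation*}
\min\{\sigma P/2,R_0\}+\min\{\sigma Q_0/2,R_0\}+\chi(\sigma).
\end{equation*}
This continuous function strictly exceeds $2R_0=\C(P+Q_0)$ on the interval. If neither minimum equals $R_0$, this follows from \eqref{eq:leg} and $\sigma\ne1/(1+P+Q_0)$. If both do, it follows from $\chi(\sigma)>0$. Otherwise, \eqref{eq:leg} gives at least $R_0+\C(P)>2R_0$. By compactness, $\iota+\chi>\C(P+Q)$ on the interval for small $\psi$. This proves \eqref{eq:goal}.
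\end{proof}

\section{Conclusion}
With unequal cross gains, strong interference in the symmetric IMAC can call for rate splitting across the users of a cell. We found the resulting sum capacity exactly in the regime of Definition~\ref{def:regime}, and to second order at every SNR near equal cross gains with $1<h_0^2<1+P$. For balanced links, we also found the exact threshold above which interference costs no sum rate. The constant $1200$ in \eqref{eq:A} has not been optimized. These results do not determine the sum capacity in the rest of the strong interference regime, nor the full capacity region.

\end{document}
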